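# Rate-optimal weight-based selection for sensitivity analysis of strongly mixing Feynman-Kac models

Claude

*Autonomous unpublished manuscript*

## Abstract

Coquelin, Deguest and Munos proposed two linear-cost particle estimators of the gradient of a Feynman-Kac flow, and allowed any unbiased selection scheme. With multinomial, residual or stratified selection, these estimators can fail to converge uniformly in time. We show that a change of the selection step alone repairs this.

We construct an unbiased scheme that reads only the weights, costs $O(N)$ for $N$ particles, and makes the genealogy coalesce in $O(\log N)$ generations. Assume strong mixing, bounded derivatives and, for the pathwise estimator, a bounded tangent process. If the period of the scheme is a large enough constant, the filter keeps its mean square error $O(1/N)$, and both gradient estimators have mean square error $O(\log N/N)$, uniformly in time. For $n\le N$ time steps, the log-likelihood gradient has mean square error $O(n\log N/N)$. One explicit model shows that no scheme reading only the weights improves these gradient rates once $n\geq\log N$.

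## Introduction

Consider a hidden Markov model with parameter $\theta$, filter $\hat\eta_n$ and log-likelihood $l_n$. Fitting $\theta$ by gradient ascent calls for estimates of $\nabla\hat\eta_n(f)$ and $\nabla l_n$ that remain accurate on long records. In the algorithms of Coquelin, Deguest and Munos [4], each of $N$ particles carries a running derivative $r_i$ of its log-weight and passes it to its offspring. This derivative is computed either by infinitesimal perturbation analysis (IPA) or by the score method. The second version is close to that of [3]. The experiments of [4] suggested that the error does not grow with $n$.

Later work falls into three groups.

The first shows that this stability fails in general. Del Moral, Doucet and Singh [7] exhibit a strongly mixing model in which, under multinomial selection, the asymptotic variance of the filter derivative estimator grows linearly in $n$. Poyiadjis, Doucet and Singh [14] prove quadratic growth for a path-space estimator of $\nabla l_n$. The failure is usually attributed to the coalescence of ancestral lines.

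The second group changes the estimator. Backward kernels give time-uniform variance of order $1/N$, at quadratic [7] or linear expected [13] cost, but they require evaluations of the transition density. For smoothing, couplings that meet exactly can replace these evaluations [5]. Alternatively, one can truncate the past at a fixed lag [12] or discount it [15], at the price of a bias.

The third group studies the genealogy itself. For standard schemes, coalescence takes place on the time scale $N$ [2, 10, 11].

This paper asks how accurate the *unchanged* estimators of [4] can be made by choosing the selection scheme. These estimators involve the $r_i$ only through their deviations from the population mean, so any history common to all particles cancels. The trouble with standard schemes is therefore that they coalesce too slowly. We accelerate coalescence while keeping the selection unbiased and the filter error of order $1/N$.

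Put $L=\min(n+1,\log N)$. Under the assumptions of Section 1.1, we obtain the following worst-case orders for the mean square error.

| Selection | $\nabla\hat\eta_n(f)$, all $n$ | $\nabla l_n$, $n\le N$ |
|---|---|---|
| multinomial, residual, stratified | at least $\min(n+1,N)/N$ | at least $(n+1)^2/N$ |
| any scheme reading only weights | at least $L/N$ | at least $(n+1)L/N$ |
| the scheme of Section 2, with a large enough fixed period | at most $L/N$ | at most $(n+1)L/N$ |

To our knowledge, no weight-based scheme was known to make these estimators consistent uniformly in time, or to combine a genealogy of logarithmic depth with the usual filtering rate. The effect resembles a fixed lag of order $\log N$ [12], but nothing is truncated and no past values are stored. The IPA version evaluates no transition density. When densities can be evaluated, the different estimators of [7, 13] remain better by the logarithmic factor.

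Section 1 recalls the estimators. Section 2 constructs the scheme and proves the upper bounds. Section 3 proves the lower bounds. Two auxiliary propositions are proved in the Appendix.

## Notations

- The parameter $\theta$ ranges over an open interval. A vector parameter is treated one coordinate at a time.
- As in [4], $\nabla$ differentiates in $\theta$ and $'$ differentiates in the state.
- $\|\varphi\|$ is the supremum of $|\varphi|$ over parameter and state, and $\|\varphi\|_1=\|\varphi\|+\|\nabla\varphi\|+\|\varphi'\|$. For the score method, all terms containing a state derivative are omitted.
- $C$ denotes a constant that depends only on the constant $K$ below and may change from line to line. $C_T$ may also depend on the period $T$.
- Throughout, $N\ge2$, $n\geq0$ and $L=\min(n+1,\log N)$.

## 1 F-K models and their gradient estimators

### 1.1 Feynman-Kac models

Let $X_p=F_p(X_{p-1},U_p)$, $p\ge0$, be a Markov chain on $E$ with kernels $M_p$. The noises $U_p$ are independent and their laws do not depend on $\theta$. Neither $F_0$ nor $M_0$ depends on the dummy state $X_{-1}$. Given positive potentials $G_p$, set
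$$\hat\gamma_n(f)=\mathbb E\Big[f(X_n)\prod_{p=0}^nG_p(X_p)\Big],\qquad \hat\eta_n=\frac{\hat\gamma_n}{\hat\gamma_n(1)},\qquad l_n=\log\hat\gamma_n(1).$$
Write $Q_p\varphi=M_p(G_p\varphi)$, $Q_{p,n}=Q_{p+1}\cdots Q_n$ and $h_{p,n}=Q_{p,n}1$.

**Assumption 1.** Each $M_p$ has a density $m_p(x,y)$ with respect to a fixed probability measure $\lambda$. The functions $m_p$, $G_p$ and $f$ are $C^1$ in $\theta$. For some $K\ge2$ and all $p$,
$$K^{-1}\le m_p,\,G_p\le K,\qquad |\nabla m_p|,\ |\nabla G_p|,\ |f|,\ |\nabla f|\le K.$$

This is the strong mixing condition used in [7].

**Assumption 2 (for IPA only).** $E$ is open in $\mathbb R^d$. The functions $F_p(\cdot,u)$, $m_p(\cdot,y)$, $G_p$ and $f$ are $C^1$ in $(\theta,x)$, with first derivatives bounded by $K$. The tangent process $Z_p=\nabla X_p$ satisfies $|Z_p|\le K$ for all $p$ and every noise sequence.

Given the other conditions, the last one holds with a larger $K$ whenever $\sup_p\|F_p'\|<1$.

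### 1.2 The augmented chain

Both methods use a Markov chain $\xi_p=(X_p,Z_p,R_p)$ with $Z_{-1}=0$ and $R_{-1}=0$. For IPA,
$$Z_p=\nabla F_p(X_{p-1},U_p)+F_p'(X_{p-1},U_p)Z_{p-1},\qquad R_p=R_{p-1}+\frac{\nabla G_p(X_p)+G_p'(X_p)Z_p}{G_p(X_p)}.$$
For the score method, $Z_p=0$ and $R_p=R_{p-1}+\nabla\log(m_pG_p)(X_{p-1},X_p)$. In both cases $|R_p-R_{p-1}|\le C$.

Let $\bar M_p$ be the kernel of $\xi_p$, and define $\bar Q_p$ and $\bar Q_{p,n}$ from it as above. For $\varphi$ of class $C^1$ with $\|\varphi\|_1<\infty$, put
$$\dot\varphi(x,z,r)=\nabla\varphi(x)+\varphi'(x)z+\varphi(x)r .$$
In particular $\dot1=r$. We have
$$\bar Q_p\dot\varphi=(Q_p\varphi)^{\textstyle\cdot}.\tag{1}$$
For IPA, differentiate $\mathbb E[(G_p\varphi)_{\theta+t}(F_{\theta+t,p}(x+tz,U_p))]$ at $t=0$ and add $rQ_p\varphi(x)$. For the score method, differentiate $\int m_pG_p\varphi\,d\lambda$ and add the same term.

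### 1.3 Particle estimators

At time $p$, the algorithm performs three steps:

1. Draw $\tilde\xi_{i,p}\sim\bar M_p(\xi_{i,p-1},\cdot)$ independently for $1\leq i\leq N$.
2. Compute normalized weights $\hat w_{i,p}\propto G_p(\tilde x_{i,p})$.
3. Select indices $k_1,\dots,k_N$ and set $\xi_{i,p}=\tilde\xi_{k_i,p}$.

Let $\hat\eta_p^N$ be the empirical measure of the $\xi_{i,p}$. Put $\bar r_p=\hat\eta^N_p(r)$, with $\bar r_{-1}=0$. The estimators are
$$D_n^N=\hat\eta_n^N(\dot f)-\hat\eta_n^N(f)\,\bar r_n,\qquad \widehat{\nabla l}_n^N=\sum_{p=0}^n\Delta_p,\qquad \Delta_p=\sum_i\hat w_{i,p}\tilde r_{i,p}-\bar r_{p-1}.$$
The first is that of Theorems 2 and 3 of [4]. For IPA, the second results from equations (24)–(26) of [4]. We use the same formula for the score method.

A scheme is *unbiased* if, given the past and the current weights, index $j$ is selected $N\hat w_{j,p}$ times on average. This gives condition (7) of [4]. A scheme is *weight-based* if its indices at time $p$ are functions of the weights up to time $p$ and of auxiliary randomness independent of the prediction noises. Such a scheme may remember the whole genealogy.

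## 2 A selection scheme for time-uniform gradient estimation

### 2.1 Zooming selection

Define three distribution functions on $[0,1]$:
$$\Pi^-(u)=1-(1-2u)_+^4,\qquad \Pi^+(u)=(2u-1)_+^4,\qquad \Pi^\circ(u)=\frac{8u-\Pi^-(u)-\Pi^+(u)}6 .$$
The derivative of $\Pi^\circ$ is $\frac43(1-|1-2u|^3)\ge0$. All three functions are $C^3$, with derivative at most $8$.

*Zooming selection with period $T$* proceeds as follows at time $p$.

1. Compute the cumulative weights $W_j=\hat w_{1,p}+\dots+\hat w_{j,p}$, with $W_0=0$.
2. If $p$ is a positive multiple of $T$, independently draw $\Pi_p$ equal to $\Pi^-$, $\Pi^+$ or $\Pi^\circ$, with probabilities $\frac18,\frac18,\frac34$. Otherwise let $\Pi_p$ be the identity.
3. Draw independent points $t_i$, uniform on $(\frac{i-1}N,\frac iN)$. Let $k_i$ be the index $j$ with $\Pi_p(W_{j-1})<t_i\le\Pi_p(W_j)$.

This is stratified selection, with the cumulative weights occasionally passed through a random function. It is weight-based and costs $O(N)$. Since $k_1\le\dots\le k_N$, relatives stay adjacent, and the particles must not be shuffled afterwards. Describing a genealogy by composing random distribution functions is an idea of Bertoin and Le Gall [1].

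Let $\tau_n$ be the least $t\le n$ such that all the $\xi_{i,n}$ descend from a single particle $\xi_{j,n-t}$. Put $\tau_n=n+1$ if there is no such $t$.

**Proposition 1 (Unbiasedness and logarithmic coalescence).** *In every model, zooming selection is unbiased, and*
$$\mathbb P(\tau_n>t)\le N(7/8)^{\lfloor t/T\rfloor}.$$

*Proof.* Given $\Pi_p$, index $j$ is selected $N(\Pi_p(W_j)-\Pi_p(W_{j-1}))$ times on average. Since $\mathbb E\,\Pi_p(u)=u$, the scheme is unbiased.

Let $t\le n$. At any time from $n-t$ on, call $j<N$ a *boundary* if particles $j$ and $j+1$ have different ancestors at time $n-t$. Initially there are $N-1$ boundaries.

If $i$ is a boundary after a selection, there was a boundary $j$ with $k_i\le j<k_{i+1}$ before it. Different $i$ give different $j$, and each such $j$ satisfies $0<\Pi_p(W_j)<1$. For every $u$, either $\Pi^+(u)=0$ or $\Pi^-(u)=1$. Thus the number of boundaries never increases, and each zoom multiplies its expectation by at most $7/8$. Markov's inequality concludes. □

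### 2.2 The upper bounds

**Theorem 1 (Time-uniform gradient estimation).** *Suppose that Assumption 1 holds, together with Assumption 2 in the IPA case. There is $T_0$, depending only on $K$, such that zooming selection with period $T\ge T_0$ satisfies, for all $n$, $N$ and bounded measurable $\varphi$ on $E$,*
$$\mathbb E\big(\hat\eta_n^N(\varphi)-\hat\eta_n(\varphi)\big)^2\le \frac{C\|\varphi\|^2}N,\tag{2}$$
$$\mathbb E\big(D_n^N-\nabla[\hat\eta_n(f)]\big)^2\le C_T\frac LN,\tag{3}$$
$$\mathbb E\big(\widehat{\nabla l}_n^N-\nabla l_n\big)^2\le C_T\frac{(n+1)L}N\Big(1+\frac{n+1}N\Big).\tag{4}$$

A zoom may discard half of the total weight at once, so it is not a small perturbation. We therefore include the zooms in the limiting dynamics, and apply the telescoping method of [6] to ordered lists of measures. Each zoom amplifies earlier errors by a bounded factor, which the $T$ mixing steps between zooms absorb.

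We first normalize the model by dividing $G_p$ by the $\theta$-dependent constant $\hat\gamma_p(1)/\hat\gamma_{p-1}(1)$, where $\hat\gamma_{-1}(1)=1$. This leaves the weights unchanged and shifts all the $r$-values at time $p$ by $-\nabla l_p$. The errors in (2)–(4) are therefore unchanged, and now $\hat\gamma_n(1)=1$ and $\nabla l_n=0$.

Proposition 2 of the Appendix shows that, after this normalization, there is $\rho=\rho(K)\in(0,1)$ with
$$C^{-1}\le G_p,\,h_{p,n}\le C,\qquad \|G_p\|_1,\ \|h_{p,n}\|_1\le C,\qquad \|Q_{p,n}(g-\hat\eta_n(g))\|_1\le C\rho^{n-p}\|g\|_1.\tag{5}$$
The last bound also holds with $\|\cdot\|$ on both sides. The increments of $R_p$ remain bounded by $C$.

### 2.3 Ordered lists of measures

A *list* is a finite sequence $\mu=(\mu_i)$ of nonnegative measures on the augmented space, with total mass one. All measures considered are carried by $\{|z|\le K\}$. Write $\mu(g)=\sum_i\mu_i(g)$.

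Prediction maps $\mu$ to $(\mu_i\bar M_p)_i$. Updating maps it to $\Psi_p(\mu)=(G_p\mu_i/\mu(G_p))_i$. For a positive function $h$, define
$$S_{\Pi,h}(\mu)=\Big(\frac{a_i\mu_i}{\sum_ja_j\mu_j(1)}\Big)_i,\qquad a_i=\int_0^1\frac{d\Pi}{du}\big((1-t)W_{i-1}+tW_i\big)\,dt,\qquad W_i=\frac{\sum_{j\le i}\mu_j(h)}{\mu(h)}.$$
Then
$$a_i\mu_i(h)=\mu(h)\big(\Pi(W_i)-\Pi(W_{i-1})\big).\tag{6}$$
The *zoom* at time $p$ is $S_{\Pi_p,1}$. It replaces the cumulative masses $W_i$ by $\Pi_p(W_i)$.

By (6), prediction, updating and zoom commute with merging adjacent proportional entries. They also commute with inserting zero entries.

The *continuation* of a list $\mu$ from time $p$ to time $n$ applies prediction, updating and zoom at each of the times $p+1,\dots,n$. By induction on $n$, its entries are
$$\frac{\nu_i\bar Q_{p,n}}{\nu(h_{p,n})},\qquad\text{where}\quad\nu=S_{\Pi_n,h_{p,n}}\circ\dots\circ S_{\Pi_{p+1},h_{p,p+1}}(\mu).\tag{7}$$
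Indeed, just before the zoom at time $j$, the masses of the entries are proportional to the integrals of $h_{p,j}$ against the reweighted time-$p$ entries. In (7), each factor whose index is not a multiple of $T$ is the identity.

Fix a function $\omega\ge1$. For a sequence $v$ of signed measures, put
$$|v|=\sum_i|v_i|(1),\qquad |v|_\omega=\sum_i|v_i|(\omega).$$
A $C^2$ curve of lists $t\mapsto\mu^t$ is *$(b,s)$-regular* if
$$|\partial_t^k\mu^t|\le b^k,\qquad|\partial_t^k\mu^t|_\omega\le sb^k\qquad(k=0,1,2).$$
A functional $\Phi$ of lists is *$A$-smooth* if it is a $C^2$ function of finitely many integrals $\mu_i(g)$ with $g/\omega$ bounded, and if along every $(b,s)$-regular curve
$$|\partial_t^k\Phi(\mu^t)|\le Asb^k\qquad(k=1,2).$$

**Lemma 1.** *There is $C_0=C_0(K)\geq1$ such that each of the maps $\Psi_p$ and $S_{\Pi_j,h_{p,j}}$, $j\geq p$, sends $(b,s)$-regular curves to $(C_0b,C_0s)$-regular curves, whatever the length of the list.*

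*Proof.* Consider $S_{\Pi,h}$ with $h=h_{p,j}$. By (5) and the quotient rule, $|\partial_t^kW_i|\le Cb^k$ for $k\le2$, uniformly in $i$. Since $\Pi$ is $C^3$, the same bound holds for $a_i$, and hence for $\sum_ja_j\mu_j(1)$. By (6), this sum is at least $\inf h/\sup h\geq C^{-1}$.

So entry $i$ is multiplied by a scalar whose $k$-th derivative is at most $Cb^k$, uniformly in $i$. The image has mass one, and Leibniz's rule gives the remaining bounds. The map $\Psi_p$ multiplies all entries by a fixed bounded function and by the scalar $1/\mu^t(G_p)$, so the same argument applies. □

### 2.4 Proof of Theorem 1

**Step 1: three errors and their continuations.** Take $\|\varphi\|\le1$, and let $\mathcal E_n$ be one of
$$\hat\eta_n^N(\varphi)-\hat\eta_n(\varphi),\qquad D_n^N-\nabla[\hat\eta_n(f)],\qquad \frac{\hat\eta_n^N(\dot h_{n,n+1})}{\hat\eta_n^N(h_{n,n+1})}-\bar r_n.\tag{8}$$
Each is a functional of $\hat\eta_n^N$. Let $g$ be $\varphi$, $f$ or $h_{n,n+1}$ respectively, and put
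$$h=h_{p,n},\qquad\psi=Q_{p,n}(g-\hat\eta_n(g)).$$
Replace $\hat\eta_n^N$ in (8) by the sum of the entries of (7). By (1), and because $\hat\eta_n(h_{n,n+1})=1$, the three quantities become
$$\frac{\nu(\psi)}{\nu(h)},\qquad\frac{\nu(\dot\psi)\nu(h)-\nu(\psi)\nu(\dot h)}{\nu(h)^2},\qquad\frac{\nu(\dot\psi)\nu(h)-\nu(\psi)\nu(\dot h)}{\nu(h)\,\nu(h_{p,n+1})}.\tag{9}$$

Take $\omega=1$ in the first case. In the other two, take $\omega=1+|r-c|$ for an arbitrary constant $c$. Their common numerator does not change when $r$ is replaced by $r-c$. After this replacement, (5) gives
$$|\psi|\le C\rho^{n-p},\qquad|\dot\psi|\le C\rho^{n-p}\omega,\qquad|\dot h|\le C\omega.$$
The denominators are bounded below. Thus each expression in (9) is a $C\rho^{n-p}$-smooth functional of $\nu$.

Define $\Phi_{2p+1}(\mu)$ to be (9), with $\nu$ given by (7), and put
$$\Phi_{2p}=\Phi_{2p+1}\circ S_{\Pi_p,1}\circ\Psi_p.$$
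Each of these functionals involves at most $(n-p)/T+2$ nontrivial maps from Lemma 1, and each map multiplies the smoothness constant by at most $C_0^3$. Choose $T_0$ with $C_0^{3/T_0}\le\rho^{-1/2}$, and set $\beta=\rho^{1/2}$. For $T\ge T_0$ and every realization of $(\Pi_j)$,
$$\Phi_{2p}\text{ and }\Phi_{2p+1}\text{ are }C\beta^{n-p}\text{-smooth}.\tag{10}$$

**Step 2: local errors.** Give the number $q=2p$ to the prediction at time $p$, and $q=2p+1$ to the selection. Let $\mu^{(q)}$ be the list of the $N$ particles after step $q$, each represented by a Dirac measure of mass $1/N$. Let $\mathcal F_q$ be generated by the steps up to $q$ and by the *entire* sequence $(\Pi_j)$.

We have $\Phi_{2n+1}(\mu^{(2n+1)})=\mathcal E_n$. Also $\Phi_{-1}=0$, because $\psi$ vanishes identically when $p=-1$. Hence
$$\mathcal E_n=\sum_{q=0}^{2n+1}e_{q,n},\qquad e_{q,n}=\Phi_q(\mu^{(q)})-\Phi_{q-1}(\mu^{(q-1)}).$$

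Given $\mathcal F_{q-1}$, define independent random lists $Y_1,\dots,Y_N$ of length $N$, each with a single nonzero entry, and let $Y$ be their average.

- For $q=2p$, the list $Y_i$ has $\delta_{\tilde\xi_{i,p}}$ in position $i$. Then $Y=\mu^{(q)}$, and its conditional mean is the prediction of $\mu^{(q-1)}$.
- For $q=2p+1$, the list $Y_i$ has $\delta_{\tilde\xi_{k_i,p}}$ in position $k_i$. The conditional mean of $Y$ is $S_{\Pi_p,1}\Psi_p(\mu^{(q-1)})$. Since the $k_i$ are nondecreasing, $Y$ is obtained from $\mu^{(q)}$ by merging adjacent equal entries and inserting zeros. So $\Phi_q(Y)=\Phi_q(\mu^{(q)})$.

In both cases,
$$e_{q,n}=\Phi_q(Y)-\Phi_q(\mathbb E[Y|\mathcal F_{q-1}]).$$

Take $c=\bar r_{p-1}$, and put
$$V_p=1+\hat\eta_p^N\big((r-\bar r_p)^2\big),\qquad V_{-1}=1.$$
The increments of $r$ are bounded, and $\Pi_p(W_j)-\Pi_p(W_{j-1})\le8\hat w_{j,p}\le C/N$. In both cases it follows that
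$$\frac1N\sum_i\mathbb E\big[|Y_i|_\omega^2\,\big|\,\mathcal F_{q-1}\big]\le CV_{p-1}.$$
Proposition 3 of the Appendix and (10) now give, for $q\in\{2p,2p+1\}$,
$$\operatorname{Var}(e_{q,n}|\mathcal F_{q-1})\le\frac{C\beta^{2(n-p)}V_{p-1}}N,\qquad\big|\mathbb E[e_{q,n}|\mathcal F_{q-1}]\big|\le\frac{C\beta^{n-p}V_{p-1}^{1/2}}N.\tag{11}$$
For the first error in (8) we have $\omega=1$, so $V_{p-1}$ can be replaced by $1$. Summing $L^2$ norms proves (2).

**Step 3: the spread of $r$.** We claim that
$$\mathbb EV_n\le C_TL.\tag{12}$$
In this step we do not condition on $(\Pi_j)$. Let $\ell=\min(n+1,T\lceil15\log N\rceil)$ and $m=n-\ell\geq-1$. Let $b_i$ be $r_{i,n}$ minus the $r$-value of its ancestor at time $m$. Put $B=N^{-1}\sum_ib_i^2$, so that $B\le C\ell^2$.

On $\{\tau_n\le\ell\}$, all these ancestors have the same $r$-value, so $V_n\le1+B$. In every case $V_n\le1+C\tau_n^2$. Since $15\log(8/7)>2$, Proposition 1 gives $\mathbb E[\tau_n^2;\tau_n>\ell]\le C_T$. It remains to bound $\mathbb EB$.

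Let $g_p^N=N^{-1}\sum_iG_p(\tilde x_{i,p})$ and $\Gamma=\prod_{p=m+1}^ng_p^N$. The selection is unbiased, so conditioning successively from time $n$ back to time $m$ gives
$$\mathbb E[\Gamma B]=\mathbb E\,\frac1N\sum_i\mathbb E\Big[(R_n-R_m)^2\prod_{p=m+1}^nG_p(X_p)\ \Big|\ \xi_m=\xi_{i,m}\Big].$$
Tilt the law of the chain in the inner expectation by $\prod_pG_p(X_p)/h_{m,n}(X_m)$. By (1), the process $\dot h_{p,n}(\xi_p)/h_{p,n}(X_p)$, $m\le p\le n$, is then a martingale. By (5), it differs from $R_p$ by at most $C$, so it has bounded increments. Since $h_{m,n}\le C$, we obtain $\mathbb E[\Gamma B]\le C\ell$.

Next, apply (2) at time $p-1$ to $h_{p-1,p}$, whose $\hat\eta_{p-1}$-mean is $1$. (For $p=0$ this function is identically $1$.) Together with the conditional independence of the predictions, this gives $\mathbb E(g_p^N-1)^2\le C/N$.

If $|g_p^N-1|\le1/(2\ell)$ for all $m<p\leq n$, then $\Gamma\ge1/2$. By Chebyshev's inequality, $\mathbb P(\Gamma<1/2)\le C\ell^3/N$. Therefore
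$$\mathbb EB\le2\,\mathbb E[\Gamma B]+C\ell^5/N\le C_T\ell,$$
which proves (12).

**Step 4: conclusion.** For the second error in (8), (11) and (12) give $\mathbb Ee_{q,n}^2\le C_T\beta^{2(n-p)}L/N$. Summing $L^2$ norms proves (3).

Now let $\mathcal E_p$ be the third error in (8), with $\mathcal E_{-1}=0$. The functional
$$\Phi(\mu)=\mu\big(G_p(r-\bar r_{p-1})\big)/\mu(G_p)$$
is $C$-smooth for $\omega=1+|r-\bar r_{p-1}|$. It equals $\Delta_p$ at $\mu^{(2p)}$. By (1), it equals $\mathcal E_{p-1}$ at the conditional mean of that list. Proposition 3 therefore shows that $\Delta_p-\mathcal E_{p-1}$ satisfies (11) with $q=2p$ and $n=p$.

Expand each $\mathcal E_{p-1}$ into local errors and collect the terms belonging to the same step $q$. Since $\sum_j\beta^j<\infty$, we get
$$\sum_{p=0}^n\Delta_p=\sum_{q=0}^{2n}e_q,$$
where $e_q$ is $\mathcal F_q$-measurable and satisfies (11) without the powers of $\beta$. The variables $e_q-\mathbb E[e_q|\mathcal F_{q-1}]$ are orthogonal, so their sum has second moment at most $C_T(n+1)L/N$. The sum of the conditional means has second moment at most $C_T(n+1)^2L/N^2$. As $\nabla l_n=0$, this proves (4). □

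## 3 Lower bounds for weight-based selection

### 3.1 A model that is hard for every weight-based scheme

**Example 3.1.** Let $E=(-1,1)^3$, with points $x=(u,v,y)$, and let $\lambda$ be uniform. For $|\theta|<1$, set
$$m_0=1,\qquad m_p(x,\tilde x)=1+\tfrac12v\tilde v\quad(p\ge1),\qquad G_p(x)=(2+u)e^{\theta(v+y)},\qquad f(x)=v.$$
Simulate $u$ and $y$ as fresh uniform variables, and $v$ by its conditional quantile function. This simulator does not depend on $\theta$, so $Z_p=0$. Assumptions 1 and 2 hold with $K=100$. The IPA and score estimators coincide, with $R_n=\sum_{p\le n}(v_p+y_p)$.

We work at $\theta=0$ and put $a=1/6$. Each $v_p$ is uniform, with
$$\mathbb E[v_p|v_{p-1}]=av_{p-1},\qquad\operatorname{Var}(v_p|v_{p-1})\ge\tfrac14.$$
The true gradients are $\nabla[\hat\eta_n(f)]=\frac13\sum_{k=0}^na^{n-k}$ and $\nabla l_n=0$.

The coordinate $y$ penalizes slow coalescence, and the coordinate $v$ penalizes fast coalescence. The weights reveal neither of them.

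**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ such that, in Example 3.1, the following hold for all $n$ and $N$.*

*(i) Every weight-based scheme, unbiased or not, satisfies*
$$\mathbb E\big(D_n^N-\nabla[\hat\eta_n(f)]\big)^2\ge c\frac LN,\qquad\mathbb E\big(\widehat{\nabla l}_n^N-\nabla l_n\big)^2\ge c\frac{(n+1)L}N.$$

*(ii) Let $1\le\kappa\le N/2$. Suppose moreover that the scheme is unbiased and that, given the past and the current weights, every index set $J$ of total weight $w$ satisfies*
$$\operatorname{Var}\big(N^{-1}\#\{i:k_i\in J\}\big)\le\kappa\,w(1-w)/N.$$
*Then the bounds in (i) hold with $\min(n+1,N/\kappa)$ in place of $L$.*

Multinomial, residual and stratified selection satisfy (ii) with $\kappa=1$ [8]. More generally, (ii) shows that an unbiased weight-based scheme attaining (3) for all $n$ must at times have a selection variance larger than the multinomial one by a factor of order at least $N/\log N$.

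*Proof.* Let $\mathcal G$ be generated by all the $u$-coordinates and the auxiliary randomness. It determines the weights and the genealogy. Denote by $(j,k)$ the $j$-th predicted particle at time $k$.

Given $\mathcal G$, the $y$-coordinates of the predicted particles are independent and uniform. They are independent of the $v$-coordinates, which form a Markov chain indexed by the genealogical forest. Two $v$-coordinates at distance $d$ in one tree have covariance $a^d/3$, and different trees are independent.

For $k\le p$, let $\pi_j^{k,p}$ be the fraction of the selected particles at time $p$ that descend from $(j,k)$. Let $\hat\pi_j^{k,p}$ be the total weight of its descendants among the predicted particles at time $p$. Put
$$H_{k,p}=1-\mathbb E\sum_j(\pi_j^{k,p})^2,$$
which is nondecreasing in $k$. Finally, let $t=\min(\lfloor n/2\rfloor,\lfloor\frac18\log N\rfloor)$. Then
$$t+1\ge L/8,\qquad a^{2t}\ge N^{-1/2}\ge(t+1)/N.\tag{13}$$

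**The gradient of the flow.** Here $D_n^N$ is the empirical covariance of $v_{i,n}$ and $r_{i,n}$. Split it as $D^v+D^y$, according to the two sums forming $r_{i,n}$. The term $D^y$ is centered given $\mathcal G$ and the $v$-coordinates. The mean square error is therefore at least the squared bias of $D^v$ plus $\mathbb E(D^y)^2$.

Let $\bar v_k=\sum_j\pi_j^{k,n}\tilde v_{j,k}$. Along each ancestral line, the $v$-coordinates have the law of the original chain. Since all their covariances are nonnegative,
$$\nabla[\hat\eta_n(f)]-\mathbb ED^v=\sum_{k=0}^n\mathbb E[\bar v_n\bar v_k]\ge\frac{a^t}3(1-H_{n-t,n}).$$

Next, $D^y=\sum_{j,k}\tilde y_{j,k}c_{j,k}$, where
$$c_{j,k}=\frac1N\sum_i\big(\mathbf 1\{\xi_{i,n}\text{ descends from }(j,k)\}-\pi_j^{k,n}\big)v_{i,n}.$$
Given $\mathcal G$ and the earlier states, the $\tilde v_{i,n}$ are independent with variance at least $1/4$. A predicted particle selected $m$ times contributes $m$ identical terms to this sum, and $m^2\ge m$. Hence
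$$\mathbb E[c_{j,k}^2|\mathcal G]\ge\frac{\pi_j^{k,n}(1-\pi_j^{k,n})}{4N}.$$
Altogether,
$$\mathbb E\big(D_n^N-\nabla[\hat\eta_n(f)]\big)^2\ge\frac{a^{2t}}9(1-H_{n-t,n})^2+\frac1{12N}\sum_{k=0}^nH_{k,n}.\tag{14}$$
If $H_{n-t,n}\le1/2$, the first term is at least $(t+1)/(36N)$ by (13). Otherwise the second term is at least $(t+1)/(24N)$. This proves the first bound in (i).

**The gradient of the log-likelihood.** Let $\varepsilon_{j,k}$ be $\tilde v_{j,k}$ minus $a$ times the $v$-coordinate of its parent, with $\varepsilon_{j,0}=\tilde v_{j,0}$. Given $\mathcal G$, all the $\varepsilon_{j,k}$ and $\tilde y_{j,k}$ are centered and orthogonal, with variance at least $1/4$. In the $r$-value of a time-$p$ descendant of $(j,k)$, the variable $\tilde y_{j,k}$ has coefficient $1$, and $\varepsilon_{j,k}$ has coefficient
$$s_{p-k}=1+a+\dots+a^{p-k}\le6/5.$$

Put $d_j^{k,p}=\hat\pi_j^{k,p}-\pi_j^{k,p-1}$ for $p>k$. Collecting coefficients gives
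$$\widehat{\nabla l}_n^N=\sum_{j,k}\big(B_{j,k}\,\tilde y_{j,k}+(A_{j,k}+\tilde B_{j,k})\,\varepsilon_{j,k}\big),$$
where
$$A_{j,k}=\sum_{p=k}^na^{p-k}\hat\pi_j^{k,p},\qquad B_{j,k}=\hat w_{j,k}+\sum_{p=k+1}^nd_j^{k,p},\qquad\tilde B_{j,k}=\sum_{p=k+1}^ns_{p-k-1}d_j^{k,p}.$$

The weights at time $p$ are exchangeable, sum to one, and are independent of the past. So the $d_j^{k,p}$ are martingale differences in $p$, with conditional variance $\chi\,\pi_j^{k,p-1}(1-\pi_j^{k,p-1})$, where
$$\chi=\frac N2\,\mathbb E(\hat w_{1,p}-\hat w_{2,p})^2\in\Big[\frac1{27N},\frac1{3N}\Big].$$
These bounds hold because the unnormalized weights sum to a number in $[N,3N]$ and $\mathbb E(u_1-u_2)^2=2/3$. Consequently $\mathbb E\tilde B_{j,k}^2\le(6/5)^2\,\mathbb EB_{j,k}^2$, and
$$\mathbb E\sum_jB_{j,k}^2\ge\frac1{27N}\Big(1+\sum_{p=k}^{n-1}H_{k,p}\Big).\tag{15}$$
Using $A^2\le2(A+\tilde B)^2+2\tilde B^2$, we obtain
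$$\mathbb E\big(\widehat{\nabla l}_n^N\big)^2\ge\frac14\sum_{j,k}\mathbb E\big[B_{j,k}^2+(A_{j,k}+\tilde B_{j,k})^2\big]\ge\frac1{16}\sum_{j,k}\mathbb E\big[A_{j,k}^2+B_{j,k}^2\big].\tag{16}$$

Fix $k\le n-t$. If $H_{k,p}\le1/2$ for some $p$ with $k\le p<k+t$, then Jensen's inequality and (13) give
$$\mathbb E\sum_jA_{j,k}^2\ge a^{2t}\,\mathbb E\sum_j(\hat\pi_j^{k,p+1})^2\ge a^{2t}(1-H_{k,p})\ge\frac{t+1}{2N}.$$
Otherwise (15) is at least $(t+1)/(54N)$. There are at least $(n+1)/2$ such values of $k$, so (16) proves the second bound in (i).

**Proof of (ii).** Follow the families founded at time $k$, which initially have mass $1/N$ each. Consider the expectation of one minus the sum of their squared masses. Each updating multiplies it by $1-\chi$, and each selection multiplies it by at least $1-\kappa/N$. Hence
$$H_{k,p}\ge(1-\kappa/N)^{2(p-k)+3}\ge2^{-7}\qquad\text{for }0\leq p-k\le N/\kappa.$$
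Inserting this into (14), and into (15) and (16), completes the proof. □

### 3.2 Remarks on the scope of the results

The logarithmic depth in Proposition 1 is also optimal among weight-based schemes that keep the filtering rate. In Example 3.1, the covariances computed above give, for $t\le n$,
$$\mathbb E\big(\hat\eta_n^N(f)-\hat\eta_n(f)\big)^2\ge\tfrac13\,a^{2t}\,\mathbb P(\tau_n\le t).$$
A filtering error $O(1/N)$ thus forces $\mathbb P(\tau_n\le t)=O(36^t/N)$.

Bound (4) concerns the sum of increments used in [4]. It is not a statement about the terminal mean $\bar r_n$, another common estimator of $\nabla l_n$, in which the shared history does not cancel. Zooming is likewise unsuitable for smoothing remote states from the final genealogy.

The upper and lower bounds match for the flow gradient at every $n$, and for the log-likelihood gradient when $n\le N$. We do not claim that the factor $1+(n+1)/N$ in (4) is necessary. The lower bounds do not cover schemes that inspect the states. Finally, the Gaussian examples of [4] lie outside Assumption 1, and we have not optimized $T_0$.

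## 4 Appendix

The first proposition is a standard consequence of strong mixing (compare [6, 7]). We include a proof in the form needed above.

**Proposition 2 (Stability of the semigroup and its derivatives).** *Under the assumptions of Theorem 1, the normalized model satisfies (5). The last bound in (5) also holds for bounded measurable $g$, with $\|\cdot\|$ in place of $\|\cdot\|_1$.*

*Proof.* Start with the original potentials. Let $\mathbb E^x$ refer to the chain started from $X_p=x$ and tilted by $\prod_{j=p+1}^nG_j(X_j)$. This is a Markov chain. Its transition density at time $j$ is proportional to $m_j(x_{j-1},\cdot)\,G_jh_{j,n}$, and so is at least $K^{-2}G_jh_{j,n}/\lambda(G_jh_{j,n})$. Each transition therefore contracts total variation by the factor $\rho_0=1-K^{-2}$. Put $\rho=\rho_0^{1/2}$.

Let $Pg(x)=\mathbb E^xg(X_n)$ and $\sigma_j=\nabla\log(m_jG_j)(X_{j-1},X_j)$, so that $|\sigma_j|\le2K^2$. Differentiating under the integral gives
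$$\nabla\log h_{p,n}(x)=\sum_{j=p+1}^n\mathbb E^x\sigma_j,\qquad\nabla[Pg](x)=\mathbb E^x\nabla g(X_n)+\sum_{j=p+1}^n\operatorname{Cov}^x(g(X_n),\sigma_j).$$

As $x$ varies, the law of $(X_{j-1},X_j,X_n)$ varies by at most $\rho_0^{j-1-p}$ in total variation. So $\nabla\log h_{p,n}$ has oscillation in $x$ at most $C$. The $j$-th covariance is at most $C\rho_0^{n-j}\|g\|$ in absolute value, and its oscillation is at most $C\rho_0^{j-1-p}\|g\|$.

Fix $x_0$ and put $e=Pg-Pg(x_0)$. Summing the smaller of the two bounds over $j$ gives
$$\|e\|\le C\rho^{n-p}\|g\|,\qquad\|\nabla e\|\le C\rho^{n-p}(\|g\|+\|\nabla g\|).\tag{17}$$
Taking $p=-1$ and using only the first bound on the covariances gives
$$|\nabla[\hat\eta_n(g)]|\le C(\|g\|+\|\nabla g\|).\tag{18}$$

The normalizing constant $\hat\gamma_p(1)/\hat\gamma_{p-1}(1)$ equals $\hat\eta_{p-1}(Q_p1)$, or $M_0(G_0)$ when $p=0$. It lies in $[K^{-1},K]$ and has bounded derivative by (18). This proves the claims about the normalized $G_p$.

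Normalization changes neither $P$ nor the function $k=h_{p,n}/h_{p,n}(x_0)$. We have $K^{-2}\le k\le K^2$ and $|\nabla k|\le C$. After normalization,
$$h_{p,n}=\frac k{\hat\eta_p(k)},\qquad Q_{p,n}(g-\hat\eta_n(g))=h_{p,n}\big(e-\hat\eta_p(h_{p,n}e)\big).$$
Together with (17) and (18), these formulas give all the required bounds on values and on $\theta$-derivatives.

It remains to bound the state derivatives in the IPA case. For $p=n$ the bounds are immediate. For $p<n$, apply $\|(Q_{p+1}\phi)'\|\le C\|\phi\|$, which follows from $|m_{p+1}'|\le K$, to $\phi=h_{p+1,n}$ and to $\phi=Q_{p+1,n}(g-\hat\eta_n(g))$. □

**Proposition 3 (Sampling error of a smooth functional).** *Let $Y_1,\dots,Y_N$ be independent random lists of the same length, with average $Y$. Suppose that $\sigma^2=N^{-1}\sum_i\mathbb E|Y_i|_\omega^2$ is finite. If $\Phi$ is $A$-smooth, then*
$$\operatorname{Var}\Phi(Y)\le\frac{18A^2\sigma^2}N,\qquad|\mathbb E\Phi(Y)-\Phi(\mathbb EY)|\le\frac{6A\sigma}N.$$

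*Proof.* Let $Y^{(i)}$ be obtained from $Y$ by replacing $Y_i$ with an independent copy $Y_i^*$. The Efron–Stein inequality [9] states that
$$\operatorname{Var}\Phi(Y)\le\frac12\sum_i\mathbb E\big(\Phi(Y)-\Phi(Y^{(i)})\big)^2.$$
The segment from $Y$ to $Y^{(i)}$ is $(2/N,s_i)$-regular, with $s_i=|Y|_\omega+|Y_i|_\omega+|Y_i^*|_\omega$. Since $\sum_i\mathbb Es_i^2\le9N\sigma^2$, the variance bound follows.

For the bias, use Lindeberg's replacement method. Put
$$Y^{[i]}=N^{-1}\big(Y_1+\dots+Y_i+\mathbb EY_{i+1}+\dots+\mathbb EY_N\big).$$
The segment from $Y^{[i-1]}$ to $Y^{[i]}$ is $(2/N,s_i)$-regular, now with $s_i=|Y^{[i-1]}|_\omega+|Y_i|_\omega+|\mathbb EY_i|_\omega$. The derivative of $\Phi$ at its starting point is linear in $Y_i-\mathbb EY_i$, with coefficients independent of $Y_i$. It therefore has mean zero. Taylor's formula gives
$$|\mathbb E\Phi(Y^{[i]})-\mathbb E\Phi(Y^{[i-1]})|\le\frac{2A\,\mathbb Es_i}{N^2}.$$
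Summing over $i$ and using $\sum_i\mathbb Es_i\le3N\sigma$ concludes. □
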